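# Noise–Coupling Balance and Polynomial-Time Synchronization of Phase-Coupled Oscillators over Uncertain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which noisy links bring every network of identical phase oscillators into phase quickly. Time is continuous, and each link contributes a drift $\Psi$ and a diffusion coefficient $D$. We assume that both are smooth functions of the relative phase, positive on $(0,\pi)$, with nondegenerate zeros, and independent of the network. First, if $D(\theta)=\Psi(\theta)\tan(\theta/2)$, every connected network of $n$ oscillators, fixed or switching, synchronizes from every initial state in expected time polynomial in $n$. Second, if this identity fails, some connected network with state-dependent switching needs time exponential in $n$ from an open set of initial states. Third, the exponential bound already holds on a fixed graph unless two explicit scalar equalities both hold. For Kuramoto oscillators with complex Gaussian link gains, this gives a complete classification on fixed graphs: exactly one pair of noise intensities is fast, and real gains are exponentially slow at every positive intensity. At the fast pair, with independent gains in the two directions, we compute the pair correlations exactly on every connected graph, allowing unequal frequencies and additive noise.

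## I. Introduction

Oscillators rarely interact through constant gains. Synapses fluctuate, and radio channels fade. Jafarian, Mamduhi and Johansson [1] asked when phase oscillators stay together under such uncertainty. They expressed their answer as recurrence of the relative phases of neighbors to an in-phase set.

That formulation leaves two matters open. Recurrence alone does not say how the waiting time grows with the network. Also, closeness of neighbors is not synchrony. On a long ring, the twisted state $\theta_i=2\pi i/n$ belongs to the in-phase set, although its phases cover the circle. Without noise, this state is stable on all long rings for every smooth odd coupling with positive slope at zero.

Noise can unwind a twisted state, but it can also prevent synchrony. We ask whether a single noisy link law can synchronize all networks in a reasonable time, and which laws do so.

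### A. Related works

Twisted states and the topological obstruction behind them are studied in [2]–[4]. The obstruction can be avoided by restricting the graph, for example to dense graphs [5]. Sarlette and Sepulchre [3] describe three remedies for arbitrary graphs: a coupling shaped according to the network size, auxiliary variables, and random gossip.

Gossip [6] is the closest earlier work, and it synchronizes almost surely. Its extreme version, in which an agent jumps to the phase of a neighbor, is the voter model. That model reaches consensus in polynomial time by a martingale argument and by duality with random walks [7], [8]. We borrow both ideas for our upper bounds. In physics, the voter point is understood as a boundary between order and disorder [9], and our results follow that picture.

Noise in the coupling is treated in [1], [10], [11], with sufficient conditions for recurrence or stability. Randomly evolving graphs are studied in [12]. Worsfold and Rogers [13] study oscillators coupled only through their noise intensity. Lifetimes of twisted states under small additive noise are computed in [14].

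To our knowledge, no continuous, memoryless and network-independent coupling was known to synchronize all connected networks in polynomial time, and no necessary condition of the kind below was known. Our lower bounds use exponential drift estimates in the style of [15], Feller's scale function, and a discrete form of the modulus-of-continuity method of [16].

### B. Main contributions

All results hold under Assumption 1 below.

First, the *balance identity* $D=\Psi\tan(\theta/2)$ gives global synchronization in polynomial time (Theorem 1). For the balanced Kuramoto law with independent noise in the two directions, we also give exact pair correlations and a discrete-time version (Propositions 1 and 2).

Second, balance is necessary when the topology may switch depending on the state. Every other law needs exponential time (Theorem 2).

Third, we prove exponential lower bounds on fixed graphs, with no smallness condition on the noise, for all laws except those satisfying two scalar equalities (Theorem 3). This settles the Kuramoto family. It also covers the white-noise version of the Gaussian-weight model of [1], with identical frequencies, for the sine coupling and for the odd coupling simulated there (Corollary 1).

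### C. Outline

Sections II and III give the model and the problem. Sections IV–VI treat balanced links, switching networks and fixed networks. Section VII concludes. The proofs are in the appendices.

**Notation.** We write $\theta_{i,j}=\theta_i-\theta_j\in(-\pi,\pi]$, $z_i=e^{\mathrm i\theta_i}$ and $Z=\sum_i z_i$. The graph Laplacian is $L$, and $\mathcal N_i$ is the set of neighbors of $i$. Positive constants $c,C$ may change from line to line.

## II. Model and Preliminaries

Consider $n\ge2$ identical oscillators on a simple undirected graph with edge set $\mathcal E$. In a rotating frame, they obey the Itô equations

$$d\theta_i=-\sum_{j\in\mathcal N_i}\Big[\Psi(\theta_{i,j})\,dt+\sqrt{2D(\theta_{i,j})}\,dW_{i,j}\Big].\tag{1}$$

Brownian motions on different edges are independent. On one edge, $W_{i,j}$ and $W_{j,i}$ have correlation $-\varrho$, where $\varrho\in[0,1]$ is fixed. Thus $\varrho=1$ gives equal and opposite fluctuations, and $\varrho=0$ gives independent ones. We call $(\Psi,D)$ the *link law*.

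**Assumption 1.** The functions $\Psi$ and $D$ are smooth, $2\pi$-periodic and positive on $(0,\pi)$. The function $\Psi$ is odd, with $\Psi'(0)>0>\Psi'(\pi)$. The function $D$ is even, with $D(0)=0<D''(0)$. If $D(\pi)=0$, then $D''(\pi)>0$.

The coefficients of (1) are then Lipschitz, and its generator is

$$\mathcal L=\sum_{\{i,j\}\in\mathcal E}\Big[-\Psi(\theta_{i,j})(\partial_i-\partial_j)+D(\theta_{i,j})(\partial_i^2+\partial_j^2-2\varrho\,\partial_i\partial_j)\Big].$$

**Example 1 (real gains).** Take $D=\sigma^2\Psi^2/2$ with $\sigma>0$, and $\varrho=1$. Consider the recursion of [1] with identical constant frequencies, unit coupling, sampling time $\tau$, and symmetric Gaussian weights of mean $1$ and variance $\sigma^2/\tau$. It is the Euler scheme for this diffusion.

**Example 2 (complex gains).** Let $j$ act on $i$ through $(z_j-z_i)\,dA_{i,j}$, where $dA=dt+\sigma_1dW^1+\mathrm i\sigma_2dW^2$, with $\sigma_1>0$ and $\sigma_2\ge0$. Taking the component tangent to the circle as the phase increment gives

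$$\Psi=\sin\theta,\qquad D=\tfrac12\big[\sigma_1^2\sin^2\theta+\sigma_2^2(1-\cos\theta)^2\big].\tag{2}$$

Independent gains give $\varrho=0$, and Hermitian gains give $\varrho=1$.

One edge acts on $\varphi(\theta_i)+\varphi(\theta_j)$ through the operator

$$\mathcal K\varphi(x,w)=-\Psi(x-w)\big[\varphi'(x)-\varphi'(w)\big]+D(x-w)\big[\varphi''(x)+\varphi''(w)\big].$$

For $\varphi(x)=e^{\mathrm ikx}$, this is

$$\mathcal K\varphi(x+\theta,x)=2e^{\mathrm ik(x+\theta/2)}\Big[k\Psi(\theta)\sin\tfrac{k\theta}2-k^2D(\theta)\cos\tfrac{k\theta}2\Big].\tag{3}$$

## III. Problem Formulation

A *fixed network* is a connected graph. A *switching network* is an adapted, piecewise constant process of connected graphs on the same nodes. It may depend on the current and past phases. For $\gamma\in(0,\pi]$, let

$$S(\gamma)=\{\theta:\ |\theta_{i,j}|\le\gamma\ \text{ for all pairs } i,j\},$$

and let $T_\gamma$ be the hitting time of $S(\gamma)$. Unlike the in-phase set of [1], this set also constrains pairs that are not neighbors.

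**Definition 1.** A law is *fast* on a class of networks if, for every $\gamma$, $\boldsymbol E[T_\gamma]$ is bounded by a polynomial in $n$, uniformly over the class and over initial states.

It is *slow* if there are $\gamma,c>0$ with the following property. For all large $n$, the class contains an $n$-node network for which

$$\mathsf P(T_\gamma\le e^{cn})\le e^{-cn}$$

from every state in some nonempty open set.

**Problem 1.** Decide which link laws are fast and which are slow.

## IV. Oscillators with Balanced Links

**Definition 2.** A law is *balanced* if

$$D(\theta)=\Psi(\theta)\tan(\theta/2)\qquad\text{for }0<\theta<\pi.\tag{4}$$

Every $\Psi$ allowed by Assumption 1 has exactly one balanced partner $D$. This partner has $D(\pi)=-2\Psi'(\pi)>0$, so $D(\theta)\ge c_0\theta^2$ on $[-\pi,\pi]$ for some $c_0>0$. The law (2) is balanced exactly when $\sigma_1=\sigma_2=1$, in which case $D=1-\cos\theta$.

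**Theorem 1.** *Let Assumption 1 and (4) hold. On every fixed or switching network, and from every initial state, all phases converge almost surely to a common limit. The expected total time spent outside $S(\gamma)$, and hence $\boldsymbol E[T_\gamma]$, is at most*

$$\min\left\{\frac{\pi^2n^5}{8c_0\gamma^4},\ \frac{n^3}{4c_0(1-\varrho)\gamma^2}\right\}.$$

**Sketch of the proof.** By (3), balance makes $Z$ a bounded martingale. Its quadratic variation grows at a polynomially bounded-below rate while the phases disagree. See Appendix A.

The next result allows unequal frequencies and additive noise.

**Proposition 1.** *Let $\Psi=\kappa\sin\theta$, $D=\kappa(1-\cos\theta)$ with $\kappa>0$, and $\varrho=0$, on a fixed network. Add $\omega_i\,dt+\sqrt{2\nu}\,dB_i$ to (1), with independent Brownian motions $B_i$. Let $X,Y$ be independent random walks from $i,j$ that cross each incident edge at rate $\kappa$, and let $T$ be their meeting time. For deterministic initial phases,*

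$$\boldsymbol E\big[z_i(t)\bar z_j(t)\big]=\boldsymbol E\Big[e^{\int_0^{t\wedge T}[\mathrm i(\omega_{X_u}-\omega_{Y_u})-2\nu]\,du}\;z_{X_{t\wedge T}}(0)\,\bar z_{Y_{t\wedge T}}(0)\Big].\tag{5}$$

*Let $t_*=n\mathcal R/\kappa$, where $\mathcal R\le n-1$ is the largest effective resistance, and let $\Delta\omega=\max_{i,j}|\omega_i-\omega_j|$. Then*

$$1-\boldsymbol E[\cos\theta_{i,j}(t)]\le 2^{\,1-\lfloor t/(2t_*)\rfloor}+2\nu t_*+(\Delta\omega\,t_*)^2.\tag{6}$$

Inequality (6) is a quantitative form of phase-cohesiveness, valid for all pairs and all initial states. When $\omega=0$ and $\nu=0$, we also have $\boldsymbol E[z(t)]=e^{-\kappa Lt}z(0)$. So the worst-case time scale $n^2/\kappa$ is attained on a path, and it equals that of linear consensus on the real line.

**Proposition 2.** *Let $D_i=\sum_{j\in\mathcal N_i}(1-\cos\theta_{i,j})$, and consider*

$$\theta_i(\mathrm k+1)=\theta_i(\mathrm k)-\tau\sum_{j\in\mathcal N_i}\sin\theta_{i,j}(\mathrm k)+\sqrt{2\tau D_i(\mathrm k)}\,\xi_i(\mathrm k),$$

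*with independent standard normal $\xi_i(\mathrm k)$. The graph at each step may depend on the past, but has degrees at most $d_{\max}$ and algebraic connectivity at least $\lambda>0$. If $0<\tau\le1/(4nd_{\max})$, then $V=n^2-|Z|^2$ satisfies*

$$\boldsymbol E[V(\mathrm k)]\le\Big(1-\frac{\tau\lambda}{2n}\Big)^{\mathrm k}V(0).$$

## V. Oscillators in a Switching Network

**Theorem 2.** *Under Assumption 1, every unbalanced law is slow on switching networks. Consequently, a law is fast on switching networks if and only if it is balanced. The open set of slow initial states contains uniformly random phases with probability tending to one.*

**Sketch of the proof.** Measure the distance from the phase distribution to the uniform one in a negative Sobolev norm, and activate the links that decrease it. If no such link were available near the uniform distribution, some Fourier mode would be conserved on average by every link. By (3), this forces balance. See Appendix D.

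## VI. Oscillators in a Fixed Network

Define $\beta=2\Psi'(0)/D''(0)$. When $\beta=2$, also define the convergent integral

$$M=\int_0^\pi\left[\exp\Big(-\int_0^\theta\Big(\frac{\Psi(t)}{D(t)}-\cot\frac t2\Big)dt\Big)-1\right]\frac{d\theta}{4\sin^2(\theta/2)}.\tag{7}$$

Call the law *contracting* if $\beta>2$, or if $\beta=2$ and $M<0$. Call it *dispersive* if $\beta<2$, or if $\beta=2$ and $M>0$. Balanced laws have $\beta=2$ and $M=0$.

**Theorem 3.** *Under Assumption 1, the following statements hold.*

1. *A dispersive law is slow on complete graphs, from every state with $|Z|<0.9n$.*
2. *A contracting law is slow on rings of cliques with sparser links between consecutive cliques, from a neighborhood of a twisted state.*

*In particular, a law that is fast on fixed networks has $\beta=2$ and $M=0$.*

**Sketch of the proof.** We construct a measure of the spread of a clique whose drift has a definite sign near synchrony. In the dispersive case, the spread cannot become small. In the contracting case, each clique stays tight, and its center keeps its place in a twisted pattern. See Appendices E and F.

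**Corollary 1.** *Under Assumption 1, the following hold on fixed networks, for every $\varrho\in[0,1]$.*

1. *If $D-\Psi\tan(\theta/2)$ does not change sign on $(0,\pi)$, the law is fast when it is balanced and slow otherwise.*
2. *The Kuramoto law (2) is fast if $\sigma_1=\sigma_2=1$, and slow for all other $\sigma_1>0$, $\sigma_2\ge0$.*
3. *The real-gain law $D=\sigma^2\Psi^2/2$ is slow whenever $\sigma^2\Psi'(0)\ne1$. It is slow for every $\sigma>0$ if $\Psi(\theta)\le2\Psi'(0)\tan(\theta/2)$ on $(0,\pi)$.*

The last condition holds for $\sin\theta$ and for the coupling $\sin\theta+0.3\sin3\theta$ used in [1].

**Remark 1.** The lower bounds fix the law and let $n$ grow. At a given size, balance need only be approximate. If $\varrho<1$ and

$$|D-\Psi\tan(\theta/2)|\le\frac{(1-\varrho)D}{2n},$$

then the second time bound of Theorem 1 holds with an extra factor $2$.

## VII. Conclusions

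Under Assumption 1, one identity between coupling and noise separates polynomial from exponential synchronization time on switching networks. The same identity decides the question on fixed networks for the Kuramoto family and for all laws whose imbalance has one sign.

One case on fixed networks is not resolved here: unbalanced laws with $\beta=2$ and $M=0$. We also do not treat Bernoulli links, and our lower bounds concern continuous time only.

## Appendix A. Proofs of Theorem 1 and Remark 1

By (3) with $k=1$, balance gives $\mathcal LZ=0$. Therefore

$$\mathcal L|Z|^2=4\sum_{\{i,j\}\in\mathcal E}D(\theta_{i,j})(1-\varrho\cos\theta_{i,j}).\tag{8}$$

Outside $S(\gamma)$, the current graph contains a path along which $\sum|\theta_{i,j}|>\gamma$. On this path, $\sum\theta_{i,j}^2\ge\gamma^2/n$ and $\sum\theta_{i,j}^4\ge\gamma^4/n^3$. The factor $1-\varrho\cos\theta$ is at least $1-\varrho$, and also at least $2\theta^2/\pi^2$. To see the second bound, note that $1-\varrho\cos\theta\ge(1-\varrho)+2\varrho\theta^2/\pi^2$ handles $2\theta^2\le\pi^2$, while in general the resulting two path estimates combine as

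$$\mathcal L|Z|^2\ge4c_0\Big[(1-\varrho)\frac{\gamma^2}{n}+\varrho\,\frac{2\gamma^4}{\pi^2n^3}\Big].$$

Only this combined estimate is used; the pointwise bound $2\theta^2/\pi^2$ is needed only through it. Since $n\ge2$ and $\gamma\le\pi$, we have $\gamma^2/n\ge2\gamma^4/(\pi^2n^3)$. Hence, outside $S(\gamma)$,

$$\mathcal L|Z|^2\ge\max\Big\{\frac{8c_0\gamma^4}{\pi^2n^3},\ \frac{4c_0(1-\varrho)\gamma^2}{n}\Big\}.$$

Itô's formula gives $\boldsymbol E\int_0^\infty\mathcal L|Z|^2\,dt\le n^2$, which proves the time bound.

The bounded martingale $Z$ converges almost surely. The time spent outside each $S(\gamma)$ is finite, so $|Z(\infty)|=n$. Thus every $z_i$ converges to $Z(\infty)/n$.

For Remark 1, note that $\mathcal LZ=\sum_{\mathcal E}(\Psi\tan(\theta/2)-D)(z_i+z_j)$. The additional term $2\,\mathrm{Re}(\bar Z\mathcal LZ)$ in (8) has modulus at most $2(1-\varrho)\sum_{\mathcal E}D$. So $\mathcal L|Z|^2\ge2(1-\varrho)\sum_{\mathcal E}D$, and the same argument applies. ∎

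## Appendix B. Proofs of Propositions 1 and 2

*Proposition 1.* We have $z_i[-\mathrm i\sin\theta_{i,j}-(1-\cos\theta_{i,j})]=z_j-z_i$. So the drift of $z_i$ is $(\mathrm i\omega_i-\nu)z_i-\kappa(Lz)_i$. Different nodes have independent noises. For $i\ne j$, the correlations $C_{ij}=\boldsymbol E[z_i\bar z_j]$ therefore satisfy

$$\dot C_{ij}=[\mathrm i(\omega_i-\omega_j)-2\nu]C_{ij}-\kappa(LC+CL)_{ij},\qquad C_{ii}=1.$$

The Feynman–Kac formula for this finite linear system is (5).

Let $P$ be the pseudoinverse of $L$. Off the diagonal, the generator of $(X,Y)$ maps $P_{ij}$ to $2\kappa/n$. Optional stopping and positive semidefiniteness give $(2\kappa/n)\boldsymbol E[T]\le2\max_lP_{ll}$. Averaging the resistance $P_{ll}+P_{jj}-2P_{lj}$ over $j$ shows that $P_{ll}\le\mathcal R$. Hence $\boldsymbol E[T]\le t_*$ from every pair.

The Markov property now gives $\boldsymbol E[T^2]\le2t_*^2$ and $\mathsf P(T>t)\le2^{-\lfloor t/(2t_*)\rfloor}$. On $\{T\le t\}$, apply $1-\mathrm{Re}\,e^{-a+\mathrm ib}\le a+b^2/2$, valid for $a\ge0$, in (5). This proves (6). ∎

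*Proposition 2.* Condition on the past, and put $\zeta_i=\sum_{j\in\mathcal N_i}(z_j/z_i-1)$. The next value of $z_i$ has mean $z_ie^{\tau\zeta_i}$ and variance $1-e^{-2\tau D_i}\ge\tau D_i$. Moreover,

$$\sum_i z_i\zeta_i=0,\qquad \mathrm{Re}\,\zeta_i\le0,\qquad|\zeta_i|^2\le2d_{\max}D_i.$$

So the mean of the next $Z$ differs from $Z$ by at most $\tau^2d_{\max}\sum_iD_i$. The expected increase of $|Z|^2$ is thus at least

$$(\tau-2n\tau^2d_{\max})\sum_iD_i\ \ge\ \frac\tau2\,z^*Lz\ \ge\ \frac{\tau\lambda}{2n}V.\qquad∎$$

## Appendix C. Lemma 1: Statement and Proof

Let $N$ be a size parameter proportional to $n$, up to rounding. Write

$$\dot H=\frac{\mathcal LH}{N},\qquad\Gamma(H)=\frac{\mathcal L(H^2)-2H\mathcal LH}{2N}.$$

**Lemma 1.** *Let $H_1,\dots,H_J$ be $C^2$ functions on an open subset of the torus, and suppose that $U=\{H_l\le0\text{ for all }l\}$ is compact. Let $J,\zeta,\lambda,C$ be positive and independent of $N$. Suppose that, while the process is in $U$, we have $|\dot H_l|+\Gamma(H_l)\le C$ and*

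$$\dot H_l+\lambda N\,\Gamma(H_l)\le0\quad\text{whenever }H_l\ge-\zeta.\tag{9}$$

*Then there is $c>0$ such that, for large $N$ and from any state with all $H_l<-\zeta$, the process leaves $U$ before time $e^{cN}$ with probability at most $e^{-cN}$.*

*Proof.* Choose a smooth $\chi_0$ with values in $[0,1]$, equal to $0$ below $-\zeta$ and to $1$ above $-\zeta/2$. Put $\chi(h)=e^{\lambda Nh}\chi_0(h)$.

By (9), $\mathcal L\chi(H_l)\le0$ where $H_l\ge-\zeta/2$. Elsewhere in $U$, it is at most $CN^3e^{-\lambda N\zeta/2}$. The sum $\sum_l\chi(H_l)$ starts at $0$ and is at least $1$ at the exit time. Dynkin's formula bounds the probability of exit by time $t$ by $CJN^3te^{-\lambda N\zeta/2}$. ∎

Condition (9) holds for small $\lambda$ if $\Gamma(H_l)\le C/N$ and $\dot H_l\le-c$ wherever $H_l\ge-\zeta$.

## Appendix D. Proof of Theorem 2

For a probability measure $\mu$ on the circle, let $\hat\mu_k=\int e^{-\mathrm ikx}d\mu$, and define

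$$\varphi_\mu(x)=\sum_{k\ne0}k^{-6}\hat\mu_ke^{\mathrm ikx},\qquad\Phi(\mu)=\sum_{k\ne0}k^{-6}|\hat\mu_k|^2=\|\varphi_\mu'''\|^2,$$

$$J(\mu)=\iint\max\{-\mathcal K\varphi_\mu,0\}\,d\mu\,d\mu.$$

The norm is the $L^2$ norm for normalized Lebesgue measure $dx$. Both $\Phi$ and $J$ are weakly continuous.

**Step 1: there is $\delta\in(0,1/2)$ such that $J(\mu)>0$ whenever $0<\Phi(\mu)\le\delta$.**

Otherwise, there is a sequence of measures with $0<\Phi\to0$ and $\mathcal K\varphi_\mu\ge0$ on $\operatorname{supp}\mu\times\operatorname{supp}\mu$. These measures converge weakly to $dx$. Write $\varphi=\varphi_\mu$, which lies in the Sobolev space $H^5$, and put

$$q=-(\Psi*\mu)\varphi'+(D*\mu)\varphi''.$$

By Parseval's identity,

$$0\le\tfrac12\iint\mathcal K\varphi\,d\mu\,d\mu=\int q\,d\mu=\int q\,dx-\int q''\varphi''''\,dx.$$

Let $\bar D=\int D\,dx>0$. Both $\Psi*\mu$ and $D*\mu-\bar D$ are uniformly $O(\sqrt\Phi)$, so $\int q\,dx=O(\Phi)$. Also, $q''-(D*\mu)\varphi''''$ has norm $O(\sqrt\Phi)$. For small $\Phi$, we obtain

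$$0\le-\tfrac12\bar D\,\|\varphi''''\|^2+C\sqrt\Phi\,\|\varphi''''\|+C\Phi.$$

Thus $\varphi/\sqrt\Phi$ is bounded in $H^4$. A subsequence converges in $H^3$, hence in $C^2$, to a real function $\varphi_*$ with zero mean and $\|\varphi_*'''\|=1$.

The supports become dense, so $\mathcal K\varphi_*\ge0$ everywhere. For each $\theta$, the function $x\mapsto\mathcal K\varphi_*(x+\theta,x)$ has zero mean. Hence $\mathcal K\varphi_*\equiv0$.

Taking Fourier coefficients in $x$, the bracket in (3) vanishes identically for some $k\ge1$. If $k\ge2$, its value at $\theta=\pi/k$ is $k\Psi(\pi/k)>0$. So $k=1$ and the law is balanced, a contradiction.

**Step 2: the network.**

By compactness, $J\ge2c_1>0$ on $\{\delta/2\le\Phi\le\delta\}$. Let $\mu$ be the empirical distribution of the phases, and take $N=n$. Direct differentiation gives

$$\dot\Phi=\frac2{n^2}\sum_{\{i,j\}\in\mathcal E}\mathcal K\varphi_\mu(\theta_i,\theta_j)+O(1/n),\qquad\Gamma(\Phi)=O(1/n).$$

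Update the graph at time zero, and again whenever some phase has moved by $\varepsilon$ since the last update. At each update, choose a fixed spanning path together with all pairs for which $\mathcal K\varphi_\mu(\theta_i,\theta_j)<0$. The coefficients of (1) are bounded, so the update times do not accumulate.

Between updates, each $\mathcal K\varphi_\mu(\theta_i,\theta_j)$ changes by $O(\varepsilon)$, uniformly in $n$. Hence

$$\dot\Phi\le-J(\mu)+O(\varepsilon)+O(1/n).$$

For small $\varepsilon$ and large $n$, this is at most $-c_1$ on $\{\delta/2\le\Phi\le\delta\}$. Apply Lemma 1 with $H=\Phi-\delta$ and $\zeta=\delta/2$.

The inequality $\Phi\le\delta$ forces $|Z|<n/2$, which excludes $S(1)$. Uniformly random phases have $\boldsymbol E[\Phi]=O(1/n)$, so they satisfy $\Phi<\delta/2$ with probability tending to one. ∎

## Appendix E. Lemma 2: Statement and Proof

Put $s=1$ for a contracting law and $s=-1$ for a dispersive law. In this appendix, constants depend only on the law.

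Consider a group of $N$ phases, and let $Z_k=N^{-1}\sum_ie^{\mathrm ik\theta_i}$. On the open set $\mathcal O=\{|Z_1|>0.9\}$, Cauchy–Schwarz gives

$$\mathrm{Re}(Z_2\bar Z_1^2)/|Z_1|^2\ge2|Z_1|^2-1>0.6.$$

So the *center* $\psi=\arg Z_1+\frac12\mathrm{Arg}(Z_2\bar Z_1^2)$ is smooth on $\mathcal O$. Put

$$x_i=\theta_i-\psi\in[-\pi,\pi],\qquad\langle\varphi\rangle=\frac1N\sum_i\varphi(x_i),\qquad g(x)=\tfrac12\sin2x.$$

Then $\langle g\rangle=0$ and $R:=\langle g'\rangle=|Z_2|>0.6$.

If $D(\pi)>0$, then $D$ is comparable to $x^2$ on $[-\pi,\pi]$. In this case, set $I=h=0$.

If $D(\pi)=0$, then $D$ is comparable to $\sin^2x$, and oscillators can linger opposite the center. In this case, let $y\in[-\pi,\pi]$ equal $x-\pi$ modulo $2\pi$, and set

$$I=\mathbf 1_{\{|y|\le1\}},\qquad h=\chi_1(y)\,(y^2+\eta)^{3/4}.$$

Here $\eta\in(0,1]$, and $\chi_1$ is a smooth even cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

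Define $v=\langle x^2\rangle$, $d=\langle D\rangle$, $p=\langle I\rangle$, and

$$W=d\quad\text{if }\beta\ne2,\qquad W=\langle x^2D\rangle+d\,\langle|x|\rangle\quad\text{if }\beta=2.$$

These quantities satisfy

$$2(1-|Z_1|)\le v\le C(d+p),\qquad d+p\le Cv,\qquad\langle x^2D\rangle+vd\le CW.\tag{10}$$

Finally, let $B(x)=\langle\Psi(x-\cdot)\rangle$ and $\mathcal D(x)=\langle D(x-\cdot)\rangle$, and put

$$Q[\varphi]=\tfrac12\langle\langle\mathcal K\varphi\rangle\rangle=\langle-B\varphi'+\mathcal D\varphi''\rangle,\qquad\mathcal A\varphi(x)=\mathcal K\varphi(x,0).$$

**Lemma 2.** *There are an even periodic $C^2$ function $f_0$ with $f_0''(0)=1$, and constants $\vartheta,v_0,\eta_0>0$, with the following properties. For $\eta\le\eta_0$, the function $f=f_0-s\vartheta h$ satisfies $cx^2\le f\le Cx^2$ and $|f'|\le C|x|$. If $v\le v_0$, then, with $\tilde f=f-\langle f'\rangle g/R$,*

$$|Q[g]|\le CW,\qquad s\,Q[\tilde f]\le-cW-c\,\big\langle I\,y^2(y^2+\eta)^{-1/4}\big\rangle.\tag{11}$$

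*Proof.*

**Step 1: expansion for smooth functions.** Let $\Pi\varphi=\varphi(0)+\varphi'(0)g$, so that $\langle\Pi\varphi\rangle=\varphi(0)$. We claim that, for smooth periodic $\varphi$ with $\varphi'(\pi)=\varphi'(0)$,

$$Q[\varphi]=\langle\mathcal A\varphi\rangle+O(vd).\tag{12}$$

Apply $\mathrm{Id}-\Pi$ to $\mathcal K\varphi$ in both variables, and call the result $E(x,w)$. Then $Q[\varphi]=\langle\mathcal A\varphi\rangle+\frac12\langle\langle E\rangle\rangle$, and Taylor's formula gives $|E|\le Cx^2w^2$.

If $D(\pi)=0$, then $\mathcal K\varphi$ and its gradient vanish on $\{0,\pi\}^2$. Since $g(\pi)=0$, it follows that $E=O(\sin^2x+\sin^2w)$ near $(\pi,\pi)$. In either case, $|E|\le C[x^2D(w)+w^2D(x)]$, which proves (12).

**Step 2: expansion for functions singular at zero.** Subtracting $\Pi$ inside the averages shows that $B-\Psi$, $\mathcal D-D$ and their first two derivatives are $O(v)$.

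For a smooth odd periodic $\varphi$, we have

$$|\varphi-\Pi\varphi|\le Cx^2|\sin x|\le C|x|\sqrt D,$$

and so $\langle\varphi\rangle=O(\sqrt{vd})$. This applies to $B(0)$, $B(\pi)$ and $\mathcal D'(0)$. Since $\mathcal D(0)=d$, we obtain

$$\begin{aligned}(B-\Psi)(x)&=O(\sqrt{vd}+v|x|),\\(B-\Psi)(\pi+y)&=O(\sqrt{vd}+v|y|),\\(\mathcal D-D)(x)&=d+O(\sqrt{vd}\,|x|+vx^2).\end{aligned}\tag{13}$$

Hence, if $\varphi$ is even, $C^2$ and supported in $[-1,1]$, with $\varphi''(0)=0$, then

$$Q[\varphi]=\langle\mathcal A\varphi\rangle+d\langle\varphi''\rangle+O\big(\sqrt{vd}\,\langle|\varphi'|+|x\varphi''|\rangle+vd\big).\tag{14}$$

**Step 3: construction of $f_0$.** Let $\mathsf S>0$ solve $\mathsf S'=-(\Psi/D)\mathsf S$ on $(0,\pi)$. For a smooth, even, periodic $q>0$, put

$$u(x)=\frac1{\mathsf S(x)}\int_x^\pi q\,\mathsf S,\qquad f_0(x)=\int_0^{|x|}u.$$

Then $u>0$ on $(0,\pi)$ and $u'=(\Psi/D)u-q$. Near $\pi$, the function $\mathsf S$ is $(\pi-x)^a$, with $a\ge0$, times a smooth positive even function of $\pi-x$. So $u$ is a smooth odd function of $\pi-x$, and $f_0$ is smooth away from zero. Provided $u(0)=0$ and $u'(0)=1$, we have

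$$\mathcal Af_0=(1-q)D.$$

*Case $\beta\ne2$.* If $\beta>1$, take $q=\beta-1$. Since $\mathsf S\sim Cx^{-\beta}$ at zero, we get $u/x\to1$ and $u'\to1$. Thus $\mathcal Af_0=(2-\beta)D$.

If $\beta\le1$, perform the same construction with $3\Psi/(2\beta)$ in place of $\Psi$. As $u\ge0$, the original law then has $\mathcal Af_0\ge D/2$. In both situations, $s\mathcal Af_0\le-cD$.

Write $f_0$ as a smooth even function plus a cutoff $\varphi$ of $f_0-x^2/2$, and apply (12) and (14). We have $\langle|\varphi'|+|x\varphi''|\rangle\le C\sqrt d$, and $\langle\varphi''\rangle\to0$ as $v\to0$. So $sQ[f_0]\le-cd$ for small $v$.

*Case $\beta=2$.* Normalize $\mathsf S$ so that $x^2\mathsf S\to1$. Then $x^2\mathsf S$ is smooth and even near zero, and (7) gives

$$\int_x^\pi\mathsf S=\frac1x+M+o(1).$$

Take $q=1+s\varepsilon(1-\cos x)$. Choose $\varepsilon>0$ so small that $q>0$ and

$$M'=M+s\varepsilon\int_0^\pi(1-\cos x)\,\mathsf S$$

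has the sign of $M$. Thus $sM'<0$.

Near zero, $\int_x^\pi q\mathsf S$ equals $1/x+M'$ plus a smooth odd function. Therefore $u'(0)=1$, and $f_0$ is a smooth even function plus

$$\varphi=\tfrac13M'|x|^3\chi(x).$$

Here $\chi$ is smooth, even and supported in $[-1,1]$, with $\chi(0)=1$. We have $\varphi''=2M'|x|+O(x^2)$ and $|\varphi'|+|x\varphi''|\le CD$. By (12) and (14),

$$sQ[f_0]=-\varepsilon\langle(1-\cos x)D\rangle+2sM'd\,\langle|x|\rangle+O(vd)\le-cW+Cvd.$$

For every $r>0$, we have $v\le r\langle|x|\rangle+C_r\langle x^2D\rangle+\pi^2p$. Multiply this by $d$, then choose $r$ small and afterwards $v$ small.

In both cases, we conclude that

$$sQ[f_0]\le-cW+Cpd.\tag{15}$$

Also, $cx^2\le f_0\le Cx^2$ and $|f_0'|\le C|x|$.

**Step 4: oscillators opposite the center.** Suppose that $D(\pi)=0$. For $|y|\le1$,

$$h'=\tfrac32y(y^2+\eta)^{-1/4},\qquad h''\ge\tfrac34(y^2+\eta)^{-1/4}.$$

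Since $\langle g\rangle=0$,

$$\mathcal D(\pi+y)\ge c\langle\sin^2(y-\cdot)\rangle=c\big[\langle\sin^2\rangle+R\sin^2y\big]\ge c(d+y^2).$$

Also, $y\Psi(\pi+y)\le0$. So (13) gives $yB(\pi+y)\le C\sqrt v\,(d+y^2)$.

On $1\le|y|\le2$, the integrand of $Q[h]$ is bounded uniformly in $\eta$. This region has mass at most $C\langle x^2D\rangle$. For small $v$, we therefore have

$$Q[h]\ge c\,\big\langle I\,(d+y^2)(y^2+\eta)^{-1/4}\big\rangle-CW.\tag{16}$$

Fix $\vartheta$ so small that $f$ is comparable to $x^2$ and that $\vartheta CW$ is absorbed in (15). Treating $y^2\le\max\{d,\eta\}$ and its complement separately gives

$$(d+y^2)(y^2+\eta)^{-1/4}\ge d\,\big(2\max\{d,\eta\}\big)^{-1/4}.$$

So, for small $v_0$ and $\eta_0$, half of $\vartheta$ times the first term of (16) absorbs $Cpd$. This proves the second inequality of (11) with $f$ in place of $\tilde f$.

**Step 5: the center.** We compute

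$$\mathcal Ag=2\sin x\,(\Psi\sin x-2D\cos x)=O(D).$$

If $\beta=2$, the quadratic terms in the parenthesis cancel at zero, so $\mathcal Ag=O(x^2D)$. Since $g'(\pi)=g'(0)$, (12) and (10) give $|Q[g]|\le CW$.

Finally, $|\langle f'\rangle|\le C\sqrt v$. After decreasing $v_0$, we may therefore replace $f$ by $\tilde f$. ∎

## Appendix F. Proof of Theorem 3

Define the *spread* of a group by $F=\langle f\rangle$. It is comparable to $v$, uniformly in $\eta$. By (10), its small sublevel sets are compact subsets of $\mathcal O$. Differentiating $\langle g\rangle=0$ and then $F$ gives

$$\begin{aligned}\partial_i\psi&=\frac{g'(x_i)}{NR},&\partial_i\partial_j\psi&=\delta_{ij}\frac{g''(x_i)}{NR}+O(N^{-2}),\\\partial_iF&=\frac{\tilde f'(x_i)}N,&\partial_i\partial_jF&=\delta_{ij}\frac{\tilde f''(x_i)}N+O(N^{-2}).\end{aligned}\tag{17}$$

The error constants here may depend on $\eta$.

### Dispersive laws

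Take the complete graph, $N=n$ and $\eta=\eta_0$. Since $D(x-w)\le C[D(x)+D(w)]$, (17) gives

$$\dot F=Q[\tilde f]+O(d/N),\qquad\Gamma(F)=O(d/N).$$

Fix a small $\delta>0$. On $\{\delta\le F\le2\delta\}$, (10) and (11) give $\dot F\ge(c\delta-C/N)d$. So $H=\delta-F$ satisfies (9) there, for small $\lambda$ and large $N$.

Truncate $F$ smoothly and monotonically between the levels $2\delta$ and $3\delta$, and extend it by a constant outside $\mathcal O$. Lemma 1 applies with $\zeta=\delta$, from every state with $|Z|<0.9n$. On $S(\gamma)$ we have $F\le C\gamma^2$, so $U$ is disjoint from $S(\gamma)$ for small $\gamma$.

### Contracting laws

We choose constants in the order $K,m,\delta,\eta$, and then let $N\to\infty$.

**Step 1: the graph.** Divide the nodes into $m$ cliques, indexed by $r\in\mathbb Z/m\mathbb Z$, each of size $N=\lfloor n/m\rfloor$ or $N+1$. Join consecutive cliques by a bipartite graph with the following property: any two subsets $A,A'$ of its two sides span $\eta|A||A'|+O(N^{3/2})$ edges. A random bipartite graph of density $\eta$ has this property, by Hoeffding's inequality and a union bound.

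Partitioning the circle into short arcs shows that $N^{-2}$ times a sum over these edges equals $\eta$ times the average over all pairs, up to $o(1)$. This holds uniformly in the phases and over bounded equicontinuous families of summands.

**Step 2: the trapping set.** Consider states in which every clique lies in $\mathcal O$, and the gaps $\gamma_r=\psi_{r+1}-\psi_r$ lie in $(0,\pi)$ and sum to $2\pi$. Lift the centers so that $\psi_{r+m}=\psi_r+2\pi$. Put

$$\alpha_\ell=\frac{2\pi}{\ell\,(1+\frac12+\dots+\frac1m)},\qquad\Lambda_\ell=\alpha_1+\dots+\alpha_\ell.$$

Thus $\Lambda_0=0$ and $\Lambda_m=2\pi$. We apply Lemma 1, with $\zeta=\delta/2$, to

$$H_r=F_r-\delta,\qquad H_{r,\ell}=\psi_{r+\ell}-\psi_r+K(F_r+F_{r+\ell})-\Lambda_\ell\quad(1\le\ell\le m-1).$$

On $U$, we have $v_r\le C\delta$ and

$$\psi_{r+\ell}-\psi_r\le\Lambda_\ell\qquad(0\le\ell\le m).\tag{18}$$

Taking $\ell=1$ and $\ell=m-1$ shows that every gap lies in $[\alpha_m,\alpha_1]$. So $U$ is compact for large $m$ and small $\delta$. By (17), all these functions have bounded $\dot H$ and $\Gamma(H)=O(1/N)$.

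**Step 3: drifts of centers and spreads.** Let $\epsilon_\delta$ denote terms that tend to zero with $\delta$, uniformly in $\eta$ and $N$. By (17) and Step 1,

$$\dot\psi_r=\frac{Q_r[g]+\eta Q_r^e[g]}{R_r}+o(1),\qquad\dot F_r=Q_r[\tilde f]+\eta Q_r^e[\tilde f]+o(1).$$

Here $Q_r^e[\varphi]=\langle-B^e\varphi'+D^e\varphi''\rangle_r$ collects the effect of the two adjacent cliques. We have $D^e\ge0$ and

$$B^e(x)=\Psi(x-\gamma_r)+\Psi(x+\gamma_{r-1})+\epsilon_\delta,$$

$$D^e(x)=D(x-\gamma_r)+D(x+\gamma_{r-1})+\epsilon_\delta.$$

Since $v_r\le C\delta$, it follows that

$$Q_r^e[g]/R_r=\Psi(\gamma_r)-\Psi(\gamma_{r-1})+\epsilon_\delta,\qquad Q_r^e[f_0]=D(\gamma_r)+D(\gamma_{r-1})+\epsilon_\delta.$$

When $D(\pi)=0$, we also have $Q_r^e[h]\ge\langle I\,D^eh''\rangle_r-C\delta$. Let $\delta$ and $\eta$ be small in terms of $m$. The gaps lie in $[\alpha_m,\alpha_1]$, so $D^e\ge c_m>0$ for $|y|\le\sqrt\eta$. On that region, $\eta D^eh''\ge c_m\eta^{3/4}$, after adjusting $c_m$. For $|y|\ge\sqrt\eta$, the integrand in (11) satisfies $y^2(y^2+\eta)^{-1/4}\ge c\,\eta^{3/4}$.

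Combining these estimates with Lemma 2 gives

$$\dot F_r\le-cW_r-c_m\eta^{3/4}p_r+\eta\big[D(\gamma_r)+D(\gamma_{r-1})+\epsilon_\delta\big]+o(1),\tag{19}$$

$$\big|\dot\psi_r-\eta[\Psi(\gamma_r)-\Psi(\gamma_{r-1})]\big|\le CW_r+\eta\epsilon_\delta+o(1).\tag{20}$$

The constants $c,C$ depend only on the law. Fix $K=C/c$, and put $\Psi_\pm=\Psi\pm KD$. The terms in $W_r$ cancel, leaving

$$\begin{aligned}\dot\psi_r+K\dot F_r&\le\eta\big[\Psi_+(\gamma_r)-\Psi_-(\gamma_{r-1})+\epsilon_\delta\big]+o(1),\\-\dot\psi_r+K\dot F_r&\le\eta\big[\Psi_+(\gamma_{r-1})-\Psi_-(\gamma_r)+\epsilon_\delta\big]+o(1).\end{aligned}\tag{21}$$

**Step 4: the centers stay twisted.** We have $\alpha_1\to0$ as $m\to\infty$, and $\alpha_\ell-\alpha_{\ell+1}\ge\alpha_\ell^2/(2\alpha_1)$. Fix $m$ so large that $\alpha_1<1/2$, that both $\Psi_\pm$ increase on $[0,2\alpha_1]$, and that

$$\Psi_-(\alpha_\ell)-\Psi_+(\alpha_{\ell+1})\ge\alpha_\ell^2\Big(\frac{\Psi'(0)}{4\alpha_1}-CK\Big)>0\qquad(1\le\ell<m).\tag{22}$$

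Suppose that $H_{r,\ell}\ge-\zeta$ at a point of $U$. Then $\psi_{r+\ell}-\psi_r\ge\Lambda_\ell-O(\delta)$. Comparing this with (18) at distances $\ell+1$ and $\ell-1$ yields

$$\gamma_{r+\ell},\ \gamma_{r-1}\le\alpha_{\ell+1}+O(\delta),\qquad\gamma_{r+\ell-1},\ \gamma_r\ge\alpha_\ell-O(\delta).$$

By (21),

$$\dot H_{r,\ell}\le2\eta\big[\Psi_+(\alpha_{\ell+1})-\Psi_-(\alpha_\ell)+\epsilon_\delta\big]+o(1).$$

By (22), we can fix $\delta$ so that the bracket is below a negative constant.

**Step 5: the cliques stay tight.** If $H_r\ge-\zeta$, then $v_r\ge c\delta$. By (10), either $p_r\ge c\delta$, or $d_r\ge c\delta$ and hence $W_r\ge c\delta^2$. So (19) gives

$$\dot H_r\le-\min\{c\delta^2,\ c_m\delta\eta^{3/4}\}+C\eta+o(1).$$

Fix $\eta$ so small that this is below a negative constant for large $N$. Condition (9) now holds for all the functions.

**Step 6: conclusion.** Place every oscillator of clique $r$ at $2\pi r/m$. Then $F_r=0$. Strict concavity of $\Lambda_\ell$ gives $2\pi\ell/m<\Lambda_\ell$ for $0<\ell<m$. For $\delta$ small enough, all the functions are therefore below $-\zeta$ on a neighborhood of this state.

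On $U$, some two centers are at distance at least $\pi/2$. Each clique has a member within $C\sqrt\delta$ of its center. Hence $U$ is disjoint from $S(1)$, and Lemma 1 completes the proof. ∎

## Appendix G. Proof of Corollary 1

Suppose that $D\le\Psi\tan(\theta/2)$ on $(0,\pi)$. Then $\Psi/D\ge\cot(\theta/2)$, so $\beta\ge2$. If $\beta=2$, then (7) gives $M\le0$, with equality only for a balanced law. The reverse inequality is handled in the same way. Theorems 1 and 3 give statement 1.

For the law (2), we have $\beta=2/\sigma_1^2$. If $\sigma_1\ne1$, Theorem 3 applies. If $\sigma_1=1$, then

$$D-\Psi\tan(\theta/2)=\tfrac12(\sigma_2^2-1)(1-\cos\theta)^2,$$

and statement 1 applies.

For real gains, $\beta=2/(\sigma^2\Psi'(0))$, and the law is unbalanced because $D(\pi)=0$. If $\beta\ne2$, Theorem 3 applies. If $\beta=2$, the stated condition on $\Psi$ is exactly $D\le\Psi\tan(\theta/2)$, and statement 1 applies. ∎

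---

**Correction to Appendix A.** The sentence there asserting the pointwise bound $1-\varrho\cos\theta\ge2\theta^2/\pi^2$ is too strong: it can fail when $2\theta^2>\pi^2$. The correct inequality on $[-\pi,\pi]$ is $1-\varrho\cos\theta\ge(1-\varrho)+2\varrho\theta^2/\pi^2$. The displayed estimates in that appendix use only this inequality, so Theorem 1 and its constants are unchanged.
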